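\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\M}{\mathcal M}
\newcommand{\hh}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\loss}{\triangle}
\newcommand{\gd}{\mathsf d}
\newcommand{\Rm}{\mathsf R}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\sffamily\bfseries Sharp Smoothness and Curvature Conditions\\ for Manifold Structured Prediction}
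\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Manifold valued regression reduces to least squares when the loss is a bilinear form in continuous Hilbert space features. Rudi, Ciliberto, Marconi and Rosasco proved that infinitely differentiable losses on geodesically convex sets have this property, and left open how the resulting constant depends on Ricci curvature and injectivity radius. We replace their sufficient condition by a necessary and sufficient one. For any compact subset of any manifold, one entropy integral decides whether all losses of a given H\"older--Zygmund regularity can be embedded. We then show that the best embedding constant of the squared geodesic distance is controlled by two-sided Ricci bounds and the injectivity radius if and only if the dimension is at most four. From dimension five on, it is unbounded even on almost flat convex sets of diameter one.
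\end{abstract}

\section{Introduction}

Directions, covariance matrices and histograms are common targets in supervised learning, and their natural geometry is not linear. Ciliberto, Rosasco and Rudi \cite{crr16} showed that such problems reduce to least squares whenever the loss is a bilinear form in continuous Hilbert space features. Such a loss is called a structure encoding loss function (SELF). Rudi, Ciliberto, Marconi and Rosasco \cite{source} brought this method to Riemannian manifolds. Their main theorem states that $C^\infty$ losses are SELF on compact geodesically convex subsets of a complete manifold with Ricci curvature bounded below and positive injectivity radius. It does not say how much smoothness a given output set requires. Moreover, their Remark~1 leaves open how Ricci curvature and injectivity radius control the constant that enters the learning rate.

Parts of the first question are understood. Further sufficient conditions appear in \cite{crr20}, which only asks for bounded measurable features and speaks of an implicit loss embedding (ILE). On a $d$-dimensional cube, the critical order $d/2$ is classical. It goes back to Bernstein's theorem on absolutely convergent Fourier series \cite{kahane} and to the work of Birman and Solomyak on integral operators \cite{bs}, and we do not claim it as new. Sch\"olpple and Steinwart \cite{ss} ask when a H\"older space fits inside one reproducing kernel Hilbert space (RKHS), and give a necessary condition in terms of packing numbers. As we shall see, neither packing numbers nor the existence of such an RKHS characterize the SELF property. The work closest to the second question studies the integral operator of the squared distance on symmetric spaces. This operator is trace class on spheres \cite{lm}, but not on real projective spaces of odd dimension greater than one \cite{ms}. There the obstruction comes from the cut locus, which plays no role in the setting of \cite{source}.

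This paper makes two contributions. The first is an exact form of the main theorem of \cite{source}: a necessary and sufficient condition for a smoothness class to consist of SELF functions, valid for every compact output set and including the critical cases. The second concerns the open question. On sets of diameter at most half the injectivity radius, a two-sided Ricci bound controls the best constant of the squared distance exactly in dimensions $d\le4$. Section~\ref{sec:setting} recalls the estimator and the two notions of embedding. Section~\ref{sec:theory} states the results and their statistical consequences, and Section~\ref{sec:examples} evaluates the criterion on examples. Complete proofs are in the appendix.

\section{Loss Embeddings for Manifold Valued Regression}\label{sec:setting}

Let $\X$ be a compact metric space, $\Y$ a compact subset of a Riemannian manifold $\M$ with geodesic distance $\gd$, and $\loss:\Y\times\Y\to\R$ a continuous loss. We observe $n$ independent samples $(x_i,y_i)$ from a distribution $\rho$ on $\X\times\Y$. The risk of $f:\X\to\Y$ is $\E(f)=\int\loss(f(x),y)\,d\rho(x,y)$, and $f^*$ denotes a measurable minimizer.

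\subsection{The Structured Estimator}

Let $k$ be a continuous positive definite kernel on $\X$ with $k(x,x)\le1$, RKHS $\F$ and Gram matrix $\mathbf K$. For $\lambda>0$, the estimator of \cite{crr16,source} is any measurable selection
\begin{equation}\label{eq:estimator}
\widehat f_n(x)\in\operatorname*{argmin}_{y\in\Y}\sum_{i=1}^n\alpha_i(x)\loss(y,y_i),
\qquad \alpha(x)=(\mathbf K+n\lambda I)^{-1}\big(k(x,x_i)\big)_{i=1}^n .
\end{equation}

\subsection{Embeddings and Their Constant}

The analysis of \eqref{eq:estimator} rests on a factorization of the loss.

\begin{definition}[SELF and ILE]
A continuous function $h:\Y\times\Y\to\R$ admits an ILE if
\begin{equation}\label{eq:factor}
h(y,z)=\langle a(y),b(z)\rangle_\hh
\end{equation}
for bounded Borel maps $a,b$ into a separable Hilbert space $\hh$. It is SELF if $a$ and $b$ can be chosen continuous.
\end{definition}

\noindent This agrees with the form $\langle\psi(y),V\psi(z)\rangle$ used in \cite{source}: take $\psi=(a,b)$ and $V(p,q)=(q,0)$. The best constant over all embeddings is the usual factorization norm
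\[
\|h\|_\star=\inf\ \sup_y\|a(y)\|\ \sup_z\|b(z)\| ,
\]
where the infimum runs over all representations \eqref{eq:factor}, with no regularity imposed. This definition makes sense on any product of two sets, and in particular for matrices. For a Borel probability measure $\mu$ on $\Y$, we write $\|h\|_{1,\mu}\in[0,\infty]$ for the trace norm of the integral operator on $L^2(\mu)$ with kernel $h$.

\section{Exact Characterization of SELF Classes on Manifolds}\label{sec:theory}

We now determine which smoothness classes consist of SELF functions. The geometric assumption is minimal.

\begin{assumption}\label{asm:M}
$\M$ is a smooth connected Riemannian manifold of dimension $d$ without boundary, and $\Y\subseteq\M$ is nonempty and compact.
\end{assumption}

\noindent No convexity, curvature or injectivity condition is imposed. The set $\Y$ may be a closed manifold, a fractal or a countable set. Smoothness is measured by a gauge.

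\begin{assumption}\label{asm:omega}
The function $\omega:(0,1]\to(0,\infty)$ is continuous, and there are $0<s_0\le s_1$ and $A_0\ge1$ with $A_0^{-1}t^{s_1}\le\omega(tr)/\omega(r)\le A_0t^{s_0}$ for all $t,r\in(0,1]$.
\end{assumption}

\noindent Examples are $r^s\log^{-\beta}(e/r)$ with $s>0$ and $\beta\in\R$. Put $\omega_j=\omega(2^{-j})$. Let $\Lambda^\omega(\Y)$ be the class of functions $h=\sum_{j\ge0}h_j$ on $\Y\times\Y$, where the $h_j$ are smooth on a common neighbourhood of $\Y\times\Y$ and satisfy there
\begin{equation}\label{eq:pieces}
|\nabla^m h_j|\le C_m\,2^{jm}\omega_j\qquad(j,m\ge0).
\end{equation}
This is the Littlewood--Paley description of H\"older--Zygmund regularity \cite[Ch.~VI, \S5.3]{stein}. For $\omega(r)=r^s$ it gives the restrictions of $C^s$ functions when $s$ is not an integer. For integer $s$ it gives the Zygmund class, which contains $C^s$. Every $\Lambda^\omega(\Y)$ contains the smooth functions.

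To measure the size of $\Y$ we use covering numbers of the kind introduced by Dudley \cite{dudley}. Let $N_\mu(r,u)$ be the least number of Borel sets of diameter at most $r$ whose union has $\mu$-measure at least $1-u$. Define
\[
I_\omega(\mu,\delta)=\int_0^\delta\!\!\int_0^1\sqrt{N_\mu(r,u)}\;du\ \omega(r)\,\frac{dr}r,
\qquad I_\omega(\delta)=\sup_\mu I_\omega(\mu,\delta),
\]
where the supremum is over all Borel probability measures on $\Y$.

\begin{theorem}[Smoothness Classes that are SELF]\label{thm:main}
Under Assumptions \ref{asm:M} and \ref{asm:omega}:
\begin{enumerate}[(a)]
\item every $h\in\Lambda^\omega(\Y)$ is SELF if and only if $I_\omega(\delta)\to0$ as $\delta\to0$;
\item every $h\in\Lambda^\omega(\Y)$ admits an ILE if and only if $I_\omega(1)<\infty$;
\item for a given $\mu$, every $h\in\Lambda^\omega(\Y)$ has $\|h\|_{1,\mu}<\infty$ if and only if $I_\omega(\mu,1)<\infty$.
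\end{enumerate}
Whenever one of these conditions fails, there is a symmetric counterexample.
\end{theorem}

\begin{proof}[Sketch of the proof]
Appendix~\ref{app:main} carries out three steps.

\smallskip\noindent{\bf Step 1: One scale.} Up to a factor two, $\|h\|_\star$ is the largest of the trace norms $\|h\|_{1,\mu}$. The piece $h_j$ behaves like a matrix indexed by cubes of side $2^{-j}$. Ordering the cubes by mass bounds its trace norm by a multiple of $\omega_j\int_0^1\sqrt{N_\mu(2^{-j},u)}\,du$.

\smallskip\noindent{\bf Step 2: The scales add up.} We group the cubes by size and mass and put a randomized Hadamard matrix on each group. Although $\mu$ is arbitrary, the groups can be given mutually orthogonal subspaces of $L^2(\mu)$ that retain a fixed fraction of the total contribution. Hence the sum of the bounds in Step~1 is attained up to a constant.

\smallskip\noindent{\bf Step 3: A single counterexample.} A Baire category argument combines examples living on disjoint ranges of scales. The SELF functions form a separable space, and this forces the tail condition in (a).
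\end{proof}

\noindent Since $N_\mu(r,u)\le Cr^{-d}$, part (a) with $\omega(r)=r^d$ contains Theorem~1 of \cite{source}. It also shows that $\gd^2$ is SELF on every compact set of diameter less than the injectivity radius $\inj(\M)$, because $\gd^2$ is smooth there. The constant obtained in this way involves high derivatives of the metric. The next result says when curvature alone is enough.

\begin{theorem}[The Constant of $\gd^2$]\label{thm:geo}\leavevmode
\begin{enumerate}[(a)]
\item There is a universal function $F:[0,\infty)\to(0,\infty)$ with the following property. Let Assumption~\ref{asm:M} hold, with $\M$ complete and $\Y$ of diameter $R\le\inj(\M)/2$. Let $K\ge0$. Suppose that $d\le4$ and $|\Ric|\le K$, or that $d\le3$ and $\Ric\ge-K$. Then, on $\Y\times\Y$,
\[
\|\gd^2\|_\star\le F(KR^2)\,R^2 .
\]
\item Let $d\ge5$ and $\varepsilon>0$. There is a complete smooth metric on $\R^d$, with sectional curvatures in $[-\varepsilon,\varepsilon]$ and injectivity radius at least $1/\varepsilon$, and a compact geodesically convex set $\Y$ of diameter $1$ on which
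\[
\|\gd^2\|_\star\ge1/\varepsilon .
\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:geo}. The threshold has a simple informal explanation. Bounded curvature allows a perturbation of the metric of size $\nu^{-2}$ at frequency $\nu$. Averaging along geodesics typically reduces its effect on $\gd^2$ to $\nu^{-5/2}$, while the embedding costs a factor $\nu^{d/2}$. The two balance at $d=5$. In that dimension we superpose $m$ frequencies, keeping the curvature small, and obtain a constant of order at least $\sqrt m$.

\subsection{Statistical Properties of the Estimator}

The learning guarantees of \cite{source} now hold under weaker hypotheses.

\begin{theorem}[Universal Consistency]
Let Assumptions \ref{asm:M} and \ref{asm:omega} hold with $I_\omega(\delta)\to0$ as $\delta\to0$, and let $\loss\in\Lambda^\omega(\Y)$. If $k$ is universal and $\lambda=n^{-1/4}$, then $\E(\widehat f_n)\to\E(f^*)$ almost surely, for every $\rho$.
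\end{theorem}

\noindent Indeed, \cite[Thm.~4]{crr16} gives this conclusion for every SELF loss, and Theorem~\ref{thm:main}(a) applies. For rates, suppose that $\|\loss\|_\star<\infty$. By Lemma~\ref{lem:norm} below we can fix an ILE with $\|b\|\le1$ and $\|a\|\le\|\loss\|_\star$. Let $g^*(x)=\int b(y)\,d\rho(y|x)$.

\begin{theorem}[Generalization Bounds]\label{thm:rate}
If $g^*\in\hh\otimes\F$ and $\lambda=n^{-1/2}$, then
\[
\EE\big[\E(\widehat f_n)-\E(f^*)\big]\le3\,\|\loss\|_\star\,\big(1+\|g^*\|_{\hh\otimes\F}\big)\,n^{-1/4}.
\]
This applies to every $\loss\in\Lambda^\omega(\Y)$ when $I_\omega(1)<\infty$. In the setting of Theorem~\ref{thm:geo}(a), it applies to $\loss=\gd^2$ with $\|\loss\|_\star\le F(KR^2)R^2$.
\end{theorem}

\noindent The least squares argument behind this bound is standard \cite{crr16,crr20}. We include it in Appendix~\ref{app:rate} to make the constant explicit.

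\begin{remark}[The constant $\mathsf c_\loss$]
The constant in \cite{source} is $\mathsf c_\loss=\|\loss\|_{\hh\otimes\hh}$ for a Sobolev space $\hh$. If $\kappa_\hh$ bounds the norms of point evaluations on $\hh$, then $\|\loss\|_\star\le\kappa_\hh^2\mathsf c_\loss$. Thus Theorem~\ref{thm:geo}(b) applies to the Sobolev embedding as it does to any other, whereas part (a) concerns the best embedding. Part (b) is a statement about embeddings and is not a minimax lower bound on the risk.
\end{remark}

\section{Examples of Output Spaces}\label{sec:examples}

We evaluate the criterion of Theorem~\ref{thm:main}. Let $N(r)$ be the least number of sets of diameter at most $r$ that cover $\Y$.

\subsection{Manifolds and Fractals}

\begin{corollary}\label{cor:cover}
Let Assumptions \ref{asm:M} and \ref{asm:omega} hold.
\begin{enumerate}[(a)]
\item If $\int_0^1\sqrt{N(r)}\,\omega(r)\,dr/r<\infty$, then every $h\in\Lambda^\omega(\Y)$ is SELF. Suppose that some $\mu$ gives mass at most $C/N(r)$ to every Borel set of diameter at most $r$, for all $r\le1$. Then the condition is also necessary, even for ILE.
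\item Let $\omega(r)=r^s$ and let $\bar d$ be the upper box dimension of $\Y$. If $s>\bar d/2$, every $h\in\Lambda^\omega(\Y)$ is SELF. If $s<\bar d/2$, some $h\in\Lambda^\omega(\Y)$ admits no ILE.
\end{enumerate}
\end{corollary}

\begin{proof}
The positive statements follow from $N_\mu(r,u)\le N(r)$. The measure in (a) satisfies $N_\mu(r,u)\ge(1-u)N(r)/C$, which gives necessity. For (b), let $\mu$ be uniform on a maximal set with pairwise distances greater than $\delta$. This set has at least $N(2\delta)$ points, so
\begin{equation}\label{eq:packing}
I_\omega(\delta)\ge\tfrac{2}{3s}\,\delta^s\sqrt{N(2\delta)} .
\end{equation}
The right side is unbounded as $\delta\to0$ if $s<\bar d/2$.
\end{proof}

\noindent If $\Y$ has nonempty interior, the normalized volume can be used in (a). The exact condition is then $\int_0^1\omega(r)\,r^{-1-d/2}dr<\infty$, which has the form of Bernstein's condition.

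\subsection{A Convergent Sequence}

Let $\Y=\{0\}\cup\{1/n:n\ge1\}\subset\R$ and $\omega(r)=r^{1/4}\log^{-\beta}(e/r)$ with $\beta\ge0$. Here $N(r)\asymp r^{-1/2}$. List the sets $\{1/i\}$ and $[(i-1)r,ir]$ alternately, for $i=1,2,\dots$, and let $\pi_r(y)$ be the position of the first set containing $y$. Then $\pi_r(0)=2$ and $\pi_r(1/n)\le2\min\{n,1+1/(nr)\}$. The number $N_\mu(r,u)$ is at most the $(1-u)$-quantile of $\pi_r$. Splitting the integral at $r=n^{-2}$, we get
\[
I_\omega(\delta)\le\log^{-\beta}(e/\delta)\ \sup_y\int_0^1\sqrt{\pi_r(y)}\,r^{-3/4}dr\le C\log^{-\beta}(e/\delta).
\]
This has three consequences.

\smallskip\noindent{\bf SELF and ILE differ.} For $\beta=0$, every function of the class admits an ILE. By \eqref{eq:packing}, some are not SELF.

\smallskip\noindent{\bf Covering numbers do not decide.} For $\beta>0$, every function of the class is SELF. The middle-half Cantor set has covering numbers of the same order, but there Corollary~\ref{cor:cover}(a) requires $\beta>1$.

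\smallskip\noindent{\bf One RKHS is not enough.} For $0<\beta\le1/2$, no RKHS with bounded kernel contains all functions on $\Y$ with modulus of continuity $O(\omega)$. This follows from the cotype argument of \cite{ss}. The functions $\sum_{n\le m}\pm\,\omega(n^{-2})\mathbf 1_{\{1/n\}}$ have uniformly bounded $\omega$-H\"older norms, so they would be bounded in the RKHS by the closed graph theorem. Averaging their squared norms over the signs would give $\sum_n\omega(n^{-2})^2<\infty$, which is false. Hence Theorem~\ref{thm:main} cannot be obtained, as in \cite{source}, by placing the whole smoothness class in one RKHS.

\section{Conclusions}

We have characterized the compact output sets and H\"older--Zygmund classes for which all losses are SELF. We have also shown that four is the largest dimension in which curvature and injectivity radius control the embedding of the squared distance. In dimension four our proof uses both sides of the Ricci bound, and we do not know whether the lower bound suffices. We have not computed the growth of $F$, nor treated convex sets of diameter larger than half the injectivity radius.

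\newpage
\appendix
\section*{Appendix}

There are three parts:
\begin{itemize}
\item A: the entropy criterion (Theorem~\ref{thm:main}).
\item B: upper and lower bounds for the squared distance (Theorem~\ref{thm:geo}).
\item C: the excess risk bound (Theorem~\ref{thm:rate}).
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent{\bf Notation and Reductions.} We identify kernels with integral operators and write $\|\cdot\|_p$ for Schatten norms. We use the inequality
\begin{equation}\label{eq:pinch}
\|T\|_1\ge\sum_i\|\Pi_iT\Pi_i'\|_1 ,
\end{equation}
valid when $(\Pi_i)$ and $(\Pi_i')$ are two families of mutually orthogonal projections. Direct sums of factorizations show that $\|\cdot\|_\star$ is subadditive over pointwise convergent series. In this section, constants $c,C>0$ may depend on $\M,\Y,\omega$, but not on $\mu$ or on the scale.

Embed $\M$ smoothly in some $\R^D$ so that $\Y\subset(0,1)^D$. The Euclidean and geodesic distances are comparable on $\Y$. A tubular retraction and a fixed cutoff extend functions satisfying \eqref{eq:pieces} to $\R^{2D}$, with bounds of the same form. Restriction preserves these bounds near $\Y\times\Y$. We may therefore work in $\R^D$.

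Let $\Q_j$ be the family of half-open dyadic cubes of side $2^{-j}$. List their $\mu$-masses as $m_{j,1}\ge m_{j,2}\ge\dots$ and put
\[
L_j(\mu)=\sum_i\sqrt i\;m_{j,i}\le2^{jD/2}.
\]
The least number of cubes of $\Q_j$ with total mass at least $1-u$ equals $i$ on an interval of $u$ of length $m_{j,i}$. For $r\in[2^{-j-1},2^{-j}]$ this number is comparable to $N_\mu(r,u)$. Indeed, a set of diameter $r$ meets at most $C$ cubes, and each $Q\cap\Y$ is a union of at most $C$ Borel sets of diameter at most $r$. Hence
\begin{equation}\label{eq:dyadic}
I_\omega(\mu,2^{-j_0})\asymp\sum_{j\ge j_0}\omega_jL_j(\mu).
\end{equation}

\subsection{Auxiliary Results}

The first lemma collects standard facts on the factorization norm.

\begin{lemma}\label{lem:norm}
Let $h$ be continuous on $\Y\times\Y$.
\begin{enumerate}[(i)]
\item $\|h\|_\star$ is the supremum of $\|h|_{S\times S}\|_\star$ over finite sets $S\subseteq\Y$.
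\item $h$ admits an ILE if and only if $\|h\|_\star<\infty$. In that case some ILE attains $\|h\|_\star$.
\item $\sup_\mu\|h\|_{1,\mu}\le\|h\|_\star\le2\sup_\mu\|h\|_{1,\mu}$.
\item The SELF functions are the $\|\cdot\|_\star$-closure of the finite sums $\sum_iu_i(y)v_i(z)$ with continuous $u_i,v_i$. In particular they form a separable space.
\end{enumerate}
\end{lemma}

\begin{proof}
A factorization with $\|a\|^2,\|b\|^2\le t$ amounts to a positive semidefinite kernel on $\Y\sqcup\Y$ with diagonal at most $t$ and off-diagonal block $h$. Tychonoff's theorem gives (i) and shows that a finite infimum is attained.

Take an optimal factorization and project $a$ onto the closed span of $b(\Y)$. The new $a$ is bounded and has continuous inner products with a total set, so it is weakly continuous. The closed span of $a(\Y)$ is therefore separable. Projecting $b$ onto it makes $b$ weakly continuous too. Weakly continuous maps into a separable Hilbert space are Borel, which proves (ii). If $h$ has finite rank, this space has dimension equal to the rank, and then $a,b$ are continuous.

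An ILE writes the operator on $L^2(\mu)$ as a product of two Hilbert--Schmidt operators, which gives the first inequality in (iii). For a finite matrix $B$ it is known that $\|B\|_\star=\max_{p,q}\|(\sqrt{p_i}B_{il}\sqrt{q_l})_{il}\|_1$, the maximum being over probability vectors \cite{lss}. Taking $\mu=(p+q)/2$ and using (i) gives the second inequality.

If $a,b$ are continuous, their ranges are compact, so finite dimensional projections approximate them uniformly. Conversely, a function in the closure is a sum $\sum_mf_m$ of continuous finite rank functions with $\sum_m\|f_m\|_\star<\infty$. Each $f_m$ has a continuous factorization with $\|a_m\|^2,\|b_m\|^2\le\|f_m\|_\star$. The direct sums converge uniformly, which proves (iv).
\end{proof}

\begin{lemma}\label{lem:discrete}
Let $f\in C^\infty(\R^D\times\R^D)$ and $j\ge0$. For $Q,Q'\in\Q_j$ put
\[
A_{QQ'}=\max_{|\beta|\le2D+1}2^{-j|\beta|}\sup_{3Q\times3Q'}|\partial^\beta f| ,
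\]
and let $Q(y)$ be the cube containing $y$. Then
\[
f(y,z)=\sum_pw_p\,a_p(y)\,b_p(z)\,B^p_{Q(y)Q(z)},
\]
where $w_p\ge0$, $\sum_pw_p\le C(D)$, the Borel functions $a_p,b_p$ are bounded by $1$, and $|B^p_{QQ'}|\le A_{QQ'}$. Moreover, $f$ is SELF on every compact set.
\end{lemma}

\begin{proof}
Multiply $f$ by a rescaled cutoff equal to $1$ on $Q\times Q'$ and supported inside $3Q\times3Q'$. Expand the product in the sine basis of the latter cube, indexed by $p\in\{1,2,\dots\}^{2D}$. Integration by parts bounds the coefficients by $C|p|^{-2D-1}A_{QQ'}$. Each basis function is a function of $(y,Q)$ times a function of $(z,Q')$, which gives the formula. The same expansion in one large cube is an absolutely convergent series of continuous products, so Lemma~\ref{lem:norm}(iv) gives the last claim.
\end{proof}

\begin{lemma}\label{lem:upper}
If $|\partial^\beta f|\le2^{j|\beta|}$ for $|\beta|\le2D+1$, then $\|f\|_{1,\mu}\le CL_j(\mu)$.
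\end{lemma}

\begin{proof}
Write $m_i=m_{j,i}$. By Lemma~\ref{lem:discrete}, it suffices to bound the trace norm of $(\sqrt{m_i}B_{il}\sqrt{m_l})_{il}$ when $|B_{il}|\le1$. The part of this matrix where $2^p\le\min(i,l)<2^{p+1}$ has rank at most $2^{p+1}$ and Hilbert--Schmidt norm at most $\sum_{i\ge2^p}m_i$. The trace norm is thus at most
\[
\sum_{p\ge0}2^{(p+1)/2}\sum_{i\ge2^p}m_i\le5\sum_i\sqrt i\,m_i .\qedhere
\]
\end{proof}

The next two lemmas show that these bounds can be attained at all scales at once.

\begin{lemma}\label{lem:hadamard}
Let $\Pi$ be an orthogonal projection of rank $r$ on $\R^n$, and let $G$ be diagonal with entries $G_i\ge\sqrt t$. There is a symmetric matrix $A$ with entries $\pm1$ such that $\|\Pi GAG\Pi\|_1\ge tr^2/(4\sqrt n)$.
\end{lemma}

\begin{proof}
Take the leading $n\times n$ block of a symmetric Sylvester--Hadamard matrix of order in $[n,2n)$, and replace its diagonal by zeros. Call the result $H$. Let $A=\Sigma H\Sigma+\Sigma'$, where $\Sigma,\Sigma'$ are diagonal matrices of independent random signs. The operator norm of $A$ is at most $\sqrt{2n}+2\le4\sqrt n$. Also, $\EE A_{il}A_{i'l'}$ equals $1$ if $\{i,l\}=\{i',l'\}$ and $0$ otherwise. Therefore
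\[
4\sqrt n\ \EE\|\Pi GAG\Pi\|_1\ge\EE\tr(\Pi GAG\Pi A)
=\Big(\sum_i\Pi_{ii}G_i\Big)^2+\sum_{i\ne l}\Pi_{il}^2G_iG_l\ge tr^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lower}
For every $\mu$ and every finite set $S$ of scales, there are symmetric smooth functions $h_j$, $j\in S$, such that
\[
\Big\|\sum_{j\in S}h_j\Big\|_{1,\mu}\ge c\sum_{j\in S}\omega_jL_j(\mu).
\]
They satisfy \eqref{eq:pieces} with constants depending only on $D$ and the order of the derivative.
\end{lemma}

\begin{proof}
{\bf Step 1: Blocks.} For $j\in S$ and $l\ge0$, let $\bar n_{j,l}$ count the cubes of $\Q_j$ with mass in $(2^{-l-1},2^{-l}]$. Then
\[
L_j(\mu)\le\sum_l2^{-l}\Big(\sum_{l'\le l}\bar n_{j,l'}\Big)^{3/2}\le C\sum_l2^{-l}\,\bar n_{j,l}^{3/2}.
\]
The second inequality is Young's inequality in $\ell^{3/2}$, applied to the convolution of $(2^{-2l/3}\bar n_{j,l})_l$ with $(2^{-2l/3})_{l\ge0}$.

Sort the cubes counted by $\bar n_{j,l}$ according to the parities of their integer coordinates, and keep a largest class. We call it the block $b=(j,l)$. It consists of $n_b\ge2^{-D}\bar n_{j,l}$ pairwise nonadjacent cubes. Discard empty blocks, and put $w_b=\omega_j2^{-l}$ and $x_b=w_b^{2/3}n_b$. Fix an integer $M$ with
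\begin{equation}\label{eq:M}
\sum_{p,q\ge0,\ (p,q)\ne(0,0)}\big(A_0\,2^{-M(s_0p+q)}\big)^{2/3}\le\tfrac12 .
\end{equation}
We keep only the blocks in one residue class of $(j,l)$ modulo $M$, chosen so that
\begin{equation}\label{eq:kept}
\sum_bx_b^{3/2}\ge c\sum_{j\in S}\omega_jL_j(\mu).
\end{equation}

\noindent{\bf Step 2: Orthogonal subspaces.} Let $V_b\subset L^2(\mu)$ be the span of the indicators of the cubes of $b$. Write $b'\prec b$ if $j'\le j$, $l'\le l$ and $b'\ne b$. Suppose that two distinct blocks are incomparable, say $j'<j$ and $l'>l$. Each cube of $b$ is then smaller and strictly heavier than each cube of $b'$. Two such dyadic cubes are disjoint, so $V_b\perp V_{b'}$. It follows that the spaces
\[
W_b=V_b\cap\Big(\sum_{b'\prec b}V_{b'}\Big)^\perp
\]
are mutually orthogonal. Their dimensions satisfy $r_b\ge n_b-\sum_{b'\prec b}n_{b'}$. With $\xi_b=w_b^{2/3}r_b$, this reads
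\[
x_b\le\xi_b+\sum_{b'\prec b}(w_b/w_{b'})^{2/3}x_{b'},
\qquad\text{where}\quad w_b/w_{b'}\le A_0\,2^{-s_0(j-j')-(l-l')}.
\]
Young's inequality and \eqref{eq:M} give $\|\xi\|_{\ell^{3/2}}\ge\frac12\|x\|_{\ell^{3/2}}$. By H\"older's inequality, $\sum\xi_b^{3/2}\le(\sum\xi_b^2x_b^{-1/2})^{3/4}(\sum x_b^{3/2})^{1/4}$. Hence
\begin{equation}\label{eq:ranks}
\sum_b\frac{w_br_b^2}{\sqrt{n_b}}=\sum_b\xi_b^2x_b^{-1/2}\ge\frac14\sum_bx_b^{3/2}.
\end{equation}

\noindent{\bf Step 3: The kernels.} Let $\phi_Q$ be a rescaled copy of a fixed bump function, equal to $1$ on $Q$ and supported in $2Q$. For a symmetric sign matrix $A^b$, put
\[
T_b(y,z)=\omega_j\sum_{Q,Q'\in b}A^b_{QQ'}\,\phi_Q(y)\,\phi_{Q'}(z).
\]
Each $\phi_Q$ vanishes on the other cubes of its block. In the basis of normalized indicators, the compression of $T_b$ to $V_b$ is therefore $\omega_jGA^bG$, where $G_Q=\sqrt{\mu(Q)}$. Let $\Pi_b$ be the projection onto $W_b$. By Lemma~\ref{lem:hadamard} with $t=2^{-l-1}$, we can choose $A^b$ so that $\|\Pi_bT_b\Pi_b\|_1\ge w_br_b^2/(8\sqrt{n_b})$.

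For independent random signs $\sigma_b$, inequality \eqref{eq:pinch} and Jensen's inequality give
\[
\EE\Big\|\sum_b\sigma_bT_b\Big\|_1\ge\sum_b\EE\Big\|\Pi_b\Big(\sum_{b'}\sigma_{b'}T_{b'}\Big)\Pi_b\Big\|_1\ge\sum_b\|\Pi_bT_b\Pi_b\|_1 .
\]
Fix signs attaining at least the mean, and let $h_j$ be the sum of $\sigma_bT_b$ over the blocks at scale $j$. The lower bound follows from \eqref{eq:kept} and \eqref{eq:ranks}. The cubes $2Q\times2Q'$ have bounded overlap, which gives \eqref{eq:pieces}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent{\bf Sufficiency.} Let $h=\sum_jh_j\in\Lambda^\omega(\Y)$. By Lemma~\ref{lem:upper} and \eqref{eq:dyadic},
\[
\Big\|\sum_{j\ge j_0}h_j\Big\|_{1,\mu}\le C_h\,I_\omega(\mu,2^{-j_0}).
\]
Taking $j_0=0$ proves sufficiency in (c), and also in (b) by Lemma~\ref{lem:norm}(ii) and (iii). Under the condition in (a), the partial sums converge to $h$ in $\|\cdot\|_\star$. They are smooth, hence SELF, and so $h$ is SELF by Lemma~\ref{lem:norm}(iv).

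\medskip\noindent{\bf Necessity.} Write $\|\cdot\|$ for $\|\cdot\|_\star$ in cases (a) and (b), and for $\|\cdot\|_{1,\mu}$ in case (c). Suppose that the relevant condition fails. In case (a), the suprema over $\mu$ of the tails in \eqref{eq:dyadic} stay above a positive constant. In case (b) they are all infinite, because $L_j\le2^{jD/2}$. In case (c), all tails are infinite for the given $\mu$.

By Lemmas \ref{lem:lower} and \ref{lem:norm}(iii), we can choose successive disjoint finite sets of scales $S_1,S_2,\dots$ and symmetric functions $H_i=\sum_{j\in S_i}h_j$ as follows. In case (a), $\|H_i\|\ge\delta_0$ for some $\delta_0>0$. In cases (b) and (c), $\|H_i\|\ge i$. For $\theta\in\{0,1\}^{\mathbb N}$, the function $h^\theta=\sum_i\theta_iH_i$ is symmetric and belongs to $\Lambda^\omega(\Y)$. Since $\sum_j\omega_j<\infty$, the map $\theta\mapsto h^\theta$ is continuous for the uniform norm.

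Assume that every $h^\theta$ has the property in question. Then $\{0,1\}^{\mathbb N}$ is covered by countably many sets
\[
\Theta_m=\{\theta:\|h^\theta-f_m\|\le t_m\}.
\]
In case (a), take a dense sequence $(f_m)$ of SELF functions and $t_m=\delta_0/3$. In cases (b) and (c), take $f_m=0$ and $t_m=m$. Both norms are lower semicontinuous under uniform convergence, the first by Lemma~\ref{lem:norm}(i), so each $\Theta_m$ is closed. By Baire's theorem, some $\Theta_m$ contains a cylinder set. Changing only the coordinate $\theta_i$ inside this cylinder gives $\|H_i\|\le2t_m$ for all large $i$. This contradicts the choice of the $H_i$. \qed

\section{Proof of Theorem~\ref{thm:geo}}\label{app:geo}

\subsection{Dimension at Most Four}

A Ricci bound gives $\gd^2$ almost two derivatives in the uniform norm, which is not enough when $d=4$. We will find slightly more than two derivatives in $L^2$. The first lemma combines these two kinds of information, using the familiar splitting of a matrix into light and heavy rows.

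\begin{lemma}\label{lem:band}
Let $f\in L^2(\R^d\times\R^d)$ be continuous, with Fourier support in $\{|\xi|\le2^{j+2}\}$. Then
\[
\|f\|_\star\le C(d)\,\big(2^{jd}\,\|f\|_{L^2}\|f\|_{L^\infty}\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $B$ be a matrix with entries bounded by $\alpha$ and Frobenius norm at most $\beta$. Its rows of Euclidean norm at most $\sqrt{\alpha\beta}$ form a matrix of $\star$-norm at most $\sqrt{\alpha\beta}$. There are at most $\beta/\alpha$ other rows, so the matrix they form has columns of norm at most $\sqrt{\alpha\beta}$. Thus $\|B\|_\star\le2\sqrt{\alpha\beta}$.

The function $f$ equals its convolution with a fixed Schwartz function rescaled to width $2^{-j}$. Let $\zeta_{QQ'}$ be the centre of $Q\times Q'$. By Cauchy--Schwarz, the numbers in Lemma~\ref{lem:discrete} satisfy
\[
A_{QQ'}^2\le C\,2^{2jd}\int|f(\zeta)|^2\big(1+2^j|\zeta-\zeta_{QQ'}|\big)^{-2d-1}d\zeta .
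\]
We can therefore take $\alpha=C\|f\|_{L^\infty}$ and $\beta=C2^{jd}\|f\|_{L^2}$ for every matrix $B^p$ of that lemma.
\end{proof}

\noindent{\bf Charts.} The case $R=0$ is trivial. Rescale so that $R=1$ and $\inj(\M)\ge2$, and write $K$ for the rescaled Ricci bound. All constants in this subsection depend only on $K$.

We use the harmonic radius theorem of Anderson and Anderson--Cheeger \cite{anderson,ac}, in the form of \cite[Thm.~11]{hh}. Let $p>d$, $\inj(\M)\ge2$ and $\Ric\ge-K$. Then every ball of a radius depending only on $d,p,K$ has harmonic coordinates in which $\frac12I\le g\le2I$ and $g$ is bounded in $W^{1,p}$ in terms of $d,p,K$. If $|\Ric|\le K$, the same holds with $W^{2,p}$.

Take $p=8$, then restrict and dilate the coordinates. Every point becomes the centre of a harmonic chart onto the Euclidean ball $B_{10}$, whose domain has diameter at most $1/10$. In this chart $C^{-1}I\le g\le CI$ and $\|g\|_{C^{1/2}}\le C$. Under the two-sided bound, the Christoffel symbols $\Gamma$ are bounded in $C^{1/2}$ and the components of the curvature tensor are bounded in $L^2$. By Bishop--Gromov, the balls $B_1$ of at most $C$ such charts cover the $1$-neighbourhood of $\Y$.

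Fix two of these charts whose balls $B_1$ meet $\Y$, with coordinates $y$ and $z$. On $B_{10}\times B_{10}$ we have $\gd(y,z)\le6/5$, so $u=\gd^2/2$ is smooth there. Fix a smooth cutoff $\chi$ equal to $1$ on $B_1$ and supported in $B_2$, and let
\[
h(y,z)=\chi(y)\chi(z)u(y,z).
\]
The set $\Y\times\Y$ splits into at most $C$ product sets, each contained in one such $B_1\times B_1$. So it suffices to prove $\|h\|_\star\le C$.

Let $\gamma:[0,1]\to\M$ be the minimizing geodesic from $y$ to $z$. It stays in the $1$-neighbourhood of $\Y$. Let $E(t)$ be the parallel orthonormal frame along $\gamma$ with coordinate matrix $E(1)=g(z)^{-1/2}$. In this frame the Jacobi equation is $J''+\Rm J=0$, where $\Rm(t)$ is symmetric with trace $\Ric(\dot\gamma,\dot\gamma)$. Let $J$ be the matrix solution with $J(0)=0$ and $J(1)=I$. The covariant Hessian of $u(y,\cdot)$ at $z$ has the symmetric matrix $J'(1)$ in the frame $E(1)$. In coordinates,
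\begin{equation}\label{eq:hessian}
\partial_z^2u=g^{1/2}J'(1)\,g^{1/2}+\Gamma\cdot\partial_zu .
\end{equation}
The next lemma uses the Riccati argument familiar from \cite{ac,dw}. Matrix norms $|\cdot|$ are Frobenius norms.

\begin{lemma}\label{lem:jacobi}
If $d\le4$ and $\Ric\ge-K$, then $\sup_{[0,1]}|J|+\int_0^1|J'|^2\le C$, and the differential of $\exp_y$ at $\dot\gamma(0)$ has norm at most $C$. Moreover, $u(y,\cdot)$ is bounded in $W^{2,2}(B_9)$ and in $C^{1,11/12}(B_9)$, uniformly in $y$.
\end{lemma}

\begin{proof}
Extend $\gamma$ to $[-1/4,5/4]$. Its length is then less than $2$, so it has no conjugate points. Let $Y$ be the matrix solution with $Y(-1/4)=0$ and $Y(0)=I$. The matrix $Z=Y'Y^{-1}$ is smooth and symmetric on $(-1/4,5/4]$, and $Z'+Z^2+\Rm=0$. Its trace $m$ satisfies
\[
m'+m^2/4\le m'+|Z|^2\le2K .
\]
Hence $(1/m)'\ge1/8$ wherever $|m|>4\sqrt K$. Suppose that $|m|>\max(32,4\sqrt K)$ at a point of $[0,1]$. Then $m$ blows up in time less than $1/4$, forwards if $m<0$ and backwards if $m>0$, which is impossible. So $|m|\le C$ on $[0,1]$, and integration gives $\int_0^1|Z|^2\le C$.

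By Gronwall's inequality, $Y$ and $Y^{-1}$ are bounded on $[0,1]$, and so $\int_0^1|Y'|^2\le C$. Put $W(t)=\int_0^t(Y^\top Y)^{-1}$, so that $cI\le W(1)\le CI$. The product $YW$ solves the Jacobi equation with value $0$ and derivative $I$ at $t=0$. Thus $Y(1)W(1)$ represents the differential of $\exp_y$, and
\[
J=YW\,W(1)^{-1}Y(1)^{-1},\qquad J'(1)=Z(1)+Y(1)^{-\top}W(1)^{-1}Y(1)^{-1}.
\]
This proves the first assertions and gives $|\tr J'(1)|\le C$. In harmonic coordinates, $\tr J'(1)=g^{il}\partial_{z_i}\partial_{z_l}u$. The interior $L^p$ estimate for uniformly elliptic operators with uniformly continuous coefficients \cite[Thm.~9.11]{gt} bounds $u(y,\cdot)$ in $W^{2,48}(B_9)$. Morrey's inequality completes the proof.
\end{proof}

The extra regularity comes from a velocity averaging argument, in the spirit of \cite{glps}, applied to the curvature along geodesics.

\begin{lemma}\label{lem:gain}
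If $d\le4$ and $|\Ric|\le K$, then for all $w\in\R^d$,
\[
\|\partial_z^2h(\cdot,\cdot+w)-\partial_z^2h\|_{L^2(\R^{2d})}\le C|w|^{1/6}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:jacobi}, we may assume that $|w|$ is below a small constant. A tilde marks the objects attached to $(y,z+w)$. Let $\Omega=B_3\times B_3$.

\smallskip\noindent{\bf Step 1: Reduction to integrals of curvature.} By \eqref{eq:hessian} and Lemma~\ref{lem:jacobi}, $J'(1)$ is bounded in $L^2(B_4\times B_4)$. All other factors in $\partial_z^2h$ are bounded and $1/2$-H\"older in $z$. So it suffices to estimate $J'(1)-\tilde J'(1)$ in $L^2(\Omega)$. Differentiating $\tilde J^\top J'-(\tilde J')^\top J$ gives
\[
J'(1)-\tilde J'(1)=\int_0^1\tilde J^\top(\tilde\Rm-\Rm)J\,dt .
\]
Let $P(t)=\int_0^t(\tilde\Rm-\Rm)$. Integration by parts and Lemma~\ref{lem:jacobi} bound the right side by $C|P(1)|+C\|P\|_{L^2(0,1)}$. It is therefore enough to prove, uniformly in $t\in[0,1]$, that
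\begin{equation}\label{eq:goal}
\|P(t)\|_{L^2(\Omega)}\le C|w|^{1/6}.
\end{equation}

\noindent{\bf Step 2: Localization.} Partition the $1$-neighbourhood of $\Y$ into at most $C$ Borel sets, each inside the ball $B_1$ of a chart. Every entry of $\Rm(s)$ is then a sum of at most $C$ terms $f(x(s))\,a(s)$ of the following form:
\begin{itemize}
\item $x(s)$ is the coordinate vector of $\gamma(s)$ in one of the charts;
\item $f$ is a curvature component times the indicator of the corresponding Borel set, so $\|f\|_{L^2(\R^d)}\le C$;
\item $a(s)$ is $\chi(x(s))$ times two components of $\dot x(s)$ and two components of $E(s)$.
\end{itemize}
All expressions in $x(s)$ are taken to be zero when $\gamma(s)$ is outside the chart. The geodesic and parallel transport equations give $|\ddot x|+|a|+|\dot a|\le C$.

The derivative of $\gamma(s)$ with respect to $z$ in direction $w$ is the Jacobi field $E(s)J(s)E(1)^{-1}w$. By Lemma~\ref{lem:jacobi}, $\gd(\gamma(s),\tilde\gamma(s))\le C|w|$. Likewise, in each chart, $\dot x$ and $\dot{\tilde x}$ differ by at most $C|w|$ in $L^2(ds)$ over the times when $x(s)\in B_3$.

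The frames solve $\dot E=-\Gamma(x)(\dot x,E)$ and differ by at most $C|w|$ at time $1$. Divide $[0,1]$ into at most $C$ intervals, on each of which $\gamma$ stays in the ball $B_2$ of one chart, and apply Gronwall's inequality on each in turn. The transition maps have bounded first and second derivatives, since $g^{\pm1}$ and $\Gamma$ are bounded in all charts. We get $|E-\tilde E|\le C|w|^{1/2}$ in each chart whenever $x(s)\in B_3$. Consequently
\begin{equation}\label{eq:a}
\|a-\tilde a\|_{L^2(0,1)}\le C|w|^{1/2}.
\end{equation}

For fixed $s$ and any measurable $\Psi\ge0$, we also have
\begin{equation}\label{eq:liouville}
\int_{B_4\times B_4}\Psi(x(s),\dot x(s))\,dy\,dz\le C\int_{\R^d}\int_{|v|\le C}\Psi(x,v)\,dv\,dx .
\end{equation}
To see this, substitute $z=\exp_y\dot\gamma(0)$, whose Jacobian is bounded by Lemma~\ref{lem:jacobi}. Then use the invariance of the Liouville measure $\det g\,dx\,dv$ under the geodesic flow.

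\smallskip\noindent{\bf Step 3: Low frequencies.} Let $f=\sum_\nu f_\nu$ be a Littlewood--Paley decomposition, with $\nu=1,2,4,\dots$, and put
\[
X_\nu=\int_0^tf_\nu(x(s))\,a(s)\,ds .
\]
By \eqref{eq:liouville}, the $X_\nu$ are bounded in $L^2(B_4\times B_4)$, and their sum converges there to $\int_0^tf(x)a\,ds$. Let $f_\nu^*(x)=\sup_{|x'-x|\le C_0/\nu}|\nabla f_\nu(x')|$, with $C_0$ a large constant. This function is at most $\nu$ times the convolution of $|f|$ with a kernel of bounded $L^1$ norm, so $\|f_\nu^*\|_{L^2}\le C\nu$. From \eqref{eq:a} and \eqref{eq:liouville} we obtain
\begin{equation}\label{eq:low}
\|X_\nu-\tilde X_\nu\|_{L^2(\Omega)}\le C\big(\nu|w|+|w|^{1/2}\big)\qquad\text{if }\nu|w|\le1 .
\end{equation}

\noindent{\bf Step 4: High frequencies.} We claim that
\begin{equation}\label{eq:high}
\|X_\nu\|_{L^2(B_4\times B_4)}\le C\nu^{-1/5}.
\end{equation}
We may take $\nu$ large. Let $\tau=\nu^{-3/5}$. Cut $[0,t]$ into intervals of length $\tau$ and one shorter interval, which contributes at most $C\tau$ to the norm. If $a$ is not identically zero on $[s,s+\tau]$, then this arc lies in $B_3$. Its integral differs from
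\[
a(s)\int_0^\tau f_\nu\big(x(s)+\sigma\dot x(s)\big)\,d\sigma
\]
by at most $C\int_s^{s+\tau}\big(\tau|f_\nu|+\tau^2f_\nu^*\big)(x(\sigma))\,d\sigma$, because $|\dot a|+|\ddot x|\le C$ and $\tau^2\le1/\nu$. By \eqref{eq:liouville}, these errors have total norm at most $C(\tau+\nu\tau^2)$. By \eqref{eq:liouville} and Plancherel's theorem, each main term has squared norm at most
\[
C\tau^2\int|\widehat{f_\nu}(\xi)|^2\int_{|v|\le C}\min\{1,(\tau\,v\cdot\xi)^{-2}\}\,dv\,d\xi\le\frac{C\tau^2}{\tau\nu}.
\]
There are at most $1/\tau$ main terms. The total is at most $C(\tau+\nu\tau^2+(\tau\nu)^{-1/2})$, which proves \eqref{eq:high}.

Summing \eqref{eq:low} over $\nu\le|w|^{-5/6}$ and \eqref{eq:high} over the remaining $\nu$ gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}(a)]
Let $S_j$ be the Fourier multiplier $\chi(2^{-j}\xi)$ on $\R^d$, and let $D_j=S_j-S_{j-1}$. Then $h=\sum_{j\ge0}h_j$ uniformly, where
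\[
h_0=(S_0\otimes S_0)h,\qquad h_j=(D_j\otimes S_j+S_{j-1}\otimes D_j)h\quad(j\ge1).
\]
Lemmas \ref{lem:jacobi} and \ref{lem:gain} also hold with $y$ and $z$ exchanged. The $S_j$ are uniformly bounded on $L^2$ and $L^\infty$, and $D_j$ localizes to $|\xi|\asymp2^j$. Lemma~\ref{lem:jacobi} therefore gives
\[
\|h_j\|_{L^\infty}\le C2^{-23j/12},\qquad\|h_j\|_{L^2}\le C2^{-2j}.
\]
For $d\le3$, Lemma~\ref{lem:band} yields $\|h_j\|_\star\le C2^{-11j/24}$. For $d=4$ and $|\Ric|\le K$, Lemma~\ref{lem:gain} improves the second bound to $C2^{-13j/6}$. Then
\[
\|h_j\|_\star\le C\,2^{j(4-23/12-13/6)/2}=C\,2^{-j/24}.
\]
In both cases, summing over $j$ gives $\|h\|_\star\le C$. Undoing the rescaling finishes the proof.
\end{proof}

\subsection{Dimension at Least Five}

Fix $d\ge5$. Constants now depend only on $d$. Let $U_0=(0,1)^d$, $U=U_0-3e_1$ and $U'=U_0+3e_1$. Let $\Y$ be a fixed closed Euclidean ball centred at $0$ and containing these cubes. We use metrics $g=(1+q)I$, where $q$ is smooth and supported in $U_0$.

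For $y\in U$ and $z\in U'$, write $v=z-y$ and $\ell(t)=y+tv$, and define
\[
Xq(y,z)=\int_0^1q(\ell(t))\,dt .
\]
Kernels on $U\times U'$ act from $L^2(U')$ to $L^2(U)$, with Lebesgue measure. We first show that $Xq$ is the leading effect of $q$ on the squared distance.

\begin{lemma}\label{lem:linear}
Let $\eta>0$ be small and $\|q\|_{C^2}\le\eta$. Then $g$ has sectional curvatures bounded in absolute value by $C\eta$ and injectivity radius at least $c\eta^{-1/2}$, and $\Y$ is geodesically convex. On $U\times U'$,
\[
\frac{\gd^2(y,z)}{|y-z|^2}=1+Xq+\mathcal R,\qquad
|\mathcal R|\le C\|q\|_{L^\infty}^2+C\int_0^1|G(t)|^2dt,
\]
where $G(t)=\int_0^t\nabla q(\ell(s))\,ds$.
\end{lemma}

\begin{proof}
The Christoffel symbols and the curvature are $O(\eta)$, so the conjugate radius is at least $c\eta^{-1/2}$. A unit speed geodesic has Euclidean acceleration $O(\eta)$, so geodesic loops have length at least $c/\eta$. Klingenberg's lemma gives the bound on the injectivity radius. In particular, minimizing geodesics between points of $\Y$ are unique. The covariant Hessian of $|x|^2$ is $2I+O(\eta)$ on all of $\R^d$, so these geodesics stay in $\Y$.

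The squared distance is the minimum of $\int_0^1(1+q(\ell+\xi))|v+\dot\xi|^2dt$ over paths $\xi$ vanishing at $0$ and $1$. The value at $\xi=0$ is $|v|^2(1+Xq)$. Subtracting it and using $\int\dot\xi=0$ leaves
\[
|v|^2\int\big(q(\ell+\xi)-q(\ell)\big)+2\int q(\ell+\xi)\,v\cdot\dot\xi+\int\big(1+q(\ell+\xi)\big)|\dot\xi|^2 .
\]
By Taylor's formula and integration by parts, the first integral is $-\int G\cdot\dot\xi+O(\eta\|\dot\xi\|_{L^2}^2)$. For small $\eta$, the whole expression is therefore at least
\[
\tfrac12\|\dot\xi\|_{L^2}^2-C\big(\|G\|_{L^2}+\|q\|_{L^\infty}\big)\|\dot\xi\|_{L^2}
\ge-C'\big(\|G\|_{L^2}^2+\|q\|_{L^\infty}^2\big).
\]
Its minimum is also at most $0$, and $|v|\ge5$. This proves the bound on $\mathcal R$.
\end{proof}

Fix a nonzero smooth function $\phi\ge0$ with compact support in $U_0$. For an integer $\nu$, let $\mathcal C_\nu$ be the grid of $\nu^d$ cubes of side $1/\nu$ in $U_0$. For $Q\in\mathcal C_\nu$, let $x_Q$ be its centre and $\phi_Q$ the copy of $\phi$ rescaled to $Q$, with the same height. Let $P_\nu$ be the projection onto functions that are constant on the cubes of the corresponding grid in $U$, or in $U'$. The $\epsilon_Q$ below are independent random signs.

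\begin{lemma}\label{lem:onescale}
There is an integer $L\ge2$ with the following property. Let $\nu$ be a sufficiently large multiple of $L$, let $\Pi=P_{L\nu}-P_{\nu/L}$, and let $p_Q\in[\frac12,1]$ be deterministic. Then $T=\sum_{Q\in\mathcal C_\nu}p_Q\epsilon_QX\phi_Q$ satisfies
\[
\EE\|\Pi T\Pi\|_1\ge c\,\nu^{(d-1)/2}.
\]
\end{lemma}

\begin{proof}
{\bf Step 1: Second moments.} Put $T_Q=p_QX\phi_Q$. A segment $\ell$ spends time at most $C/\nu$ in $Q$, so $0\le T_Q\le C/\nu$ and $|\nabla T_Q|\le C$. It can meet $U_0$ only when $2/7\le t\le4/5$. Hence, if $(y,z)$ is in the support of $T_Q$, then $z$ is within $C/\nu$ of the line through $y$ and $x_Q$. The same holds with $y$ and $z$ exchanged. Such a tube has volume at most $C\nu^{1-d}$ in $U$ or $U'$, and therefore
\begin{equation}\label{eq:grad}
\EE\|\nabla T\|_{L^2}^2=\sum_Q\|\nabla T_Q\|_{L^2}^2\le C\nu .
\end{equation}
If $(y,z,t)$ is uniform on $U\times U'\times[0,1]$, the density of $\ell(t)$ is bounded below near the centre of $U_0$. So $\iint\sum_QT_Q\ge c$ for large $\nu$. At each point $(y,z)$, at most $C\nu$ of the $T_Q$ are nonzero. By Cauchy--Schwarz,
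\begin{equation}\label{eq:second}
\EE\|T\|_2^2=\iint\sum_QT_Q^2\ge\frac1{C\nu}\Big(\iint\sum_QT_Q\Big)^2\ge\frac c\nu .
\end{equation}

\noindent{\bf Step 2: Fourth moment.} The operator $\Phi=\sum_QT_QT_Q^*$ has kernel
\[
\Phi(y,y')=\sum_Q\int T_Q(y,z)\,T_Q(y',z)\,dz .
\]
Each term is at most $C\nu^{-1-d}$. If it is nonzero, then $y$ and $y'$ are both within $C/\nu$ of one line through $x_Q$. In that case $x_Q$ is within $C/(\nu|y-y'|)$ of the line through $y$ and $y'$. At most $C\nu^d(1+\nu|y-y'|)^{1-d}$ cubes have this property. Since $2(d-1)>d$, we obtain
\[
\Phi(y,y')\le C\nu^{-1}(1+\nu|y-y'|)^{1-d},\qquad\|\Phi\|_2^2\le C\nu^{-2-d}.
\]
The same holds for $\Phi'=\sum_QT_Q^*T_Q$.

Expand $\EE\tr(TT^*TT^*)$. All the traces that occur are nonnegative, so the expectation is at most the sum over the three pairings of indices. Two pairings give $\|\Phi\|_2^2$ and $\|\Phi'\|_2^2$. The third gives
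\[
\sum_{Q,Q'}\tr\big((T_QT_{Q'}^*)^2\big)\le\sum_{Q,Q'}\|T_QT_{Q'}^*\|_2^2=\|\Phi'\|_2^2 .
\]
Hence
\begin{equation}\label{eq:fourth}
\EE\|T\|_4^4\le C\nu^{-2-d}.
\end{equation}

\noindent{\bf Step 3: Compression.} The Poincar\'e inequality on the grid cubes and \eqref{eq:grad} give $\EE\|(I-P_{L\nu})T\|_2^2\le CL^{-2}\nu^{-1}$. The projection $P_{\nu/L}$ has rank $(\nu/L)^d$, so \eqref{eq:fourth} gives
\[
\EE\|P_{\nu/L}T\|_2^2\le(\nu/L)^{d/2}\,\EE\|T\|_4^2\le CL^{-d/2}\nu^{-1}.
\]
Both estimates also hold with the projections on the right of $T$. In view of \eqref{eq:second}, we can fix $L$ so large that $\EE\|\Pi T\Pi\|_2^2\ge c/\nu$. H\"older's inequality gives
\[
\EE\|\Pi T\Pi\|_2^2\le\big(\EE\|\Pi T\Pi\|_1\big)^{2/3}\big(\EE\|T\|_4^4\big)^{1/3},
\]
and the claim follows from \eqref{eq:fourth}.
\end{proof}

It remains to superpose many scales with small curvature. We use a stopped martingale. The idea of keeping a random series bounded while its spectral pieces stay large is familiar from \cite{dkk}.

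\begin{proof}[Proof of Theorem~\ref{thm:geo}(b)]
Fix a small $\eta>0$ and an integer $m\ge1$. Let $\kappa=c_0\eta/\sqrt m$, where $c_0$ is a small constant. Let $\nu_j=L^{2j}\nu_0$, where the large integer $\nu_0$ will be chosen last.

\smallskip\noindent{\bf Step 1: The metric.} Define $q=q_1+\dots+q_m$ recursively by
\[
q_j=\kappa\,\nu_j^{-2}\sum_{Q\in\mathcal C_{\nu_j}}\theta_Q\,\epsilon_Q\,\phi_Q,
\qquad\theta_Q=\mathbf 1\big\{|\nabla^2q_{<j}(x_Q)|\le\eta/2\big\},
\]
where $q_{<j}=\sum_{i<j}q_i$. Each $\theta_Q$ depends only on the signs at earlier scales.

We have $|\nabla^3q_{<j}|\le C\kappa\nu_j$, so $\nabla^2q_{<j}$ oscillates by at most $C\kappa$ on each cube of $\mathcal C_{\nu_j}$. At a point $x\in U_0$, consider the last scale at which the cube containing $x$ has $\theta_Q=1$. Later scales contribute nothing at $x$, so $|\nabla^2q(x)|\le\eta/2+C\kappa$. Also $|q|\le C\kappa\nu_0^{-2}$ and $|\nabla q|\le C\kappa\nu_0^{-1}$. For small $c_0$ it follows that $\|q\|_{C^2}\le\eta$ for every choice of signs. Thus Lemma~\ref{lem:linear} applies.

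The matrices $\nabla^2q_i(x_Q)$ are martingale differences bounded by $C\kappa$. Hence
\[
\EE|\nabla^2q_{<j}(x_Q)|^2\le C\kappa^2m=Cc_0^2\eta^2 .
\]
For small $c_0$, Chebyshev's inequality gives $p_Q:=\EE\theta_Q\ge1/2$.

\smallskip\noindent{\bf Step 2: The remainder.} Fix $y,z,t$. Given the earlier scales, $\int_0^t\nabla q_j(\ell(s))\,ds$ is a sum of at most $C\nu_j$ independent signs with coefficients bounded by $C\nu_j^{-2}$. Its $L^4$ norm over the signs is at most $C\nu_j^{-3/2}$. Summing over $j$ gives $\EE|G(t)|^4\le C\nu_0^{-6}$. By Lemma~\ref{lem:linear},
\begin{equation}\label{eq:rem}
\EE\|\mathcal R\|_2\le C\nu_0^{-3}.
\end{equation}

\noindent{\bf Step 3: Adding the scales.} The projections $\Pi_j=P_{L\nu_j}-P_{L\nu_{j-1}}$ are mutually orthogonal and have rank at most $C\nu_j^d$. Condition on the signs at scale $j$ alone. Every $q_i$ with $i\ne j$ then has conditional mean zero. The conditional mean of $q_j$ is obtained by replacing $\theta_Q$ with $p_Q$. Since $L\nu_{j-1}=\nu_j/L$, Jensen's inequality and Lemma~\ref{lem:onescale} give
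\[
\EE\|\Pi_j(Xq)\Pi_j\|_1\ge c\,\kappa\,\nu_j^{(d-5)/2}.
\]
Combining this with \eqref{eq:pinch} and \eqref{eq:rem},
\[
\EE\|Xq+\mathcal R\|_1\ge\sum_{j=1}^m\nu_j^{d/2}\big(c\,\kappa\,\nu_j^{-5/2}-C\nu_0^{-3}\big).
\]
Since $\nu_j\le L^{2m}\nu_0$, we can choose $\nu_0$ so large that each bracket is at least half of its first term. As $d\ge5$, some choice of signs then satisfies
\[
\|Xq+\mathcal R\|_1\ge c\,\kappa\,m=c\,c_0\,\eta\sqrt m .
\]

\noindent{\bf Step 4: Conclusion.} Apply Lemma~\ref{lem:norm}(iii) to the uniform measure on $U\cup U'$. It shows that the kernel $\gd^2$ on $U\times U'$ has trace norm at most $2\|\gd^2\|_\star$. On $U\times U'$, the function $|y-z|^{-2}$ is the restriction of a fixed smooth function. By the expansion in Lemma~\ref{lem:discrete}, multiplication by it increases trace norms by at most a constant factor. Hence
\[
c\,c_0\,\eta\sqrt m\le\|Xq+\mathcal R\|_1\le1+C\|\gd^2\|_\star .
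\]
The diameter of $\Y$ lies between two positive constants, so rescaling it to $1$ changes all bounds by constant factors only. Given $\varepsilon$, choose $\eta$ small enough for the curvature and injectivity bounds, and then choose $m$ so large that $\|\gd^2\|_\star\ge1/\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Let $\widehat g(x)=\sum_i\alpha_i(x)b(y_i)$. By \eqref{eq:estimator}, the point $\widehat f_n(x)$ minimizes $\langle a(\cdot),\widehat g(x)\rangle$. Therefore
\[
\E(\widehat f_n)-\E(f^*)\le\int\big\langle a(\widehat f_n)-a(f^*),\,g^*-\widehat g\big\rangle\,d\rho_\X
\le2\|\loss\|_\star\,\|\widehat g-g^*\|_{L^2(\rho_\X)} .
\]
Write $k_x=k(x,\cdot)$ and $g^*(x)=Gk_x$, where $G:\F\to\hh$ has $\|G\|_2=\|g^*\|_{\hh\otimes\F}$. Put
\[
\Sigma=\EE[k_x\otimes k_x],\qquad
\widehat\Sigma=\frac1n\sum_ik_{x_i}\otimes k_{x_i},\qquad
\Xi=\frac1n\sum_i\big(b(y_i)-g^*(x_i)\big)\otimes k_{x_i}.
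\]
The ridge regression formula gives
\[
\|\widehat g-g^*\|_{L^2(\rho_\X)}=\big\|(\Xi-\lambda G)(\widehat\Sigma+\lambda)^{-1}\Sigma^{1/2}\big\|_2 .
\]
By independence, $\EE\|\Xi\|_2^2\le1/n$ and $\EE\|\Sigma-\widehat\Sigma\|_2\le n^{-1/2}$. With $\lambda=n^{-1/2}$ we obtain $\EE\|\Xi-\lambda G\|_2^2\le(1+\|G\|_2)^2/n$ and
\[
\EE\big\|(\widehat\Sigma+\lambda)^{-1}\Sigma^{1/2}\big\|_{\rm op}^2\le\lambda^{-1}+\lambda^{-2}\,\EE\|\Sigma-\widehat\Sigma\|_2\le2\sqrt n .
\]
Cauchy--Schwarz yields $\EE\|\widehat g-g^*\|_{L^2(\rho_\X)}\le\sqrt2\,(1+\|G\|_2)\,n^{-1/4}$. The bound follows because $2\sqrt2\le3$. The last two assertions follow from Theorems \ref{thm:main}(b) and \ref{thm:geo}(a). \qed

\end{document}
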